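\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}

\title{The Attainable $R$-Orders of Cyclic Steepest Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic steepest descent keeps each exact line-search stepsize for $m\ge2$
iterations. On a strictly convex quadratic with $d$ distinct eigenvalues, it
is expected to be superlinear for $d<2m$ and linear otherwise. Li and Wang
found a linear orbit with $d<2m$ along which no spectral component of the
gradient ever vanishes. We ask how fast an orbit with this full-support
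property can be. For every Hessian with $d\ge3$, however large $d$ is, we
construct full-support orbits that converge doubly exponentially. The
$R$-orders per cycle of such orbits fill exactly the interval
$(1,\sqrt{2m-1}\,]$, with one exception: for three equally spaced
eigenvalues, as in the example of Li and Wang, the right endpoint is
$(\sqrt{8m-3}-1)/2$. No orbit has an order strictly between $\sqrt{2m-1}$ and
the two-dimensional value $2m-1$. A threshold in $d$ does hold for
$Q$-superlinear convergence at cycle boundaries, which is possible with full
support if and only if $d\le2m$.
\end{abstract}

\section{Introduction}

Cyclic steepest descent (CSD) performs one exact line search every $m$ updates
and holds the stepsize fixed in between. It is one of the gradient methods
with retards of Friedlander, Mart\'inez, Molina, and Raydan~\cite{fmmr}. For a
quadratic with $d$ distinct eigenvalues, the simplified model of Dai and
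Fletcher~\cite{df} predicts superlinear convergence when $d<2m$ and linear
convergence otherwise. The first half of this prediction appears in Dai's
survey~\cite{dai}, and Gu~\cite{gu} proved it for almost every initial point.
Li and Wang~\cite{lw} showed that it does not hold for every initial point,
even among orbits with \emph{full support}, meaning that no spectral component
of the gradient ever vanishes. Their example has
$A=\operatorname{diag}(1,2,3)$ and $m=2$.

We ask the opposite question about the same class of orbits. How fast can a
full-support orbit converge, and can it be superlinear when $d$ is much larger
than $2m$? Without full support the second question is trivial, because one
can start in an invariant plane. Starting very near that plane does not settle
it, since the small components eventually overtake the two that are being
reduced.

Theorem~\ref{thm:orders} answers both questions for every Hessian with $d\ge3$
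and every $m\ge2$. Doubly exponential full-support orbits always exist. Their
$R$-orders per cycle form the interval $(1,\sqrt{2m-1}\,]$, unless the
spectrum consists of three equally spaced points, in which case they form
$(1,(\sqrt{8m-3}-1)/2\,]$. For $m=2$, the best order is thus $\sqrt3$ for
$\operatorname{diag}(1,2,4)$ and for $\operatorname{diag}(1,2,\dots,10^6)$,
but only $(\sqrt{13}-1)/2\approx1.303$ for $\operatorname{diag}(1,2,3)$.
Corollary~\ref{cor:all} lists the orders of all nonterminating orbits.

Theorem~\ref{thm:Q} identifies a form of the threshold that admits no
exceptional initial point. If $d>2m$, the cycle-boundary gradients of a
full-support orbit never converge $Q$-superlinearly. If $d\le2m$, including
the case of equality, they do so on some full-support orbit.

Several ingredients come from earlier work. Sorting the logarithms of the
gradient components and studying their approximate linear recurrence is the
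approach of Dai and Fletcher~\cite{df}. The exact recurrence on an invariant
plane is due to Shen, Li, and Dai~\cite{sld}, and Li and Wang~\cite{lw2} used
it to show that for $d=2$ the only orders are $1$ and $2m-1$. The inverse
branches of the cycle map were described by Gu~\cite[Lemma~5.1]{gu}, who used
them to estimate volumes. His Theorem~2.1 gives, for $3\le d<2m$ and almost
every initial point, an order of at least
$\min\{((2m-1)/(d-1))^{1/(d-1)},\,e^{1/(d-2)}\}$. These results provide no
superlinear full-support orbit for $d>2m$ and do not determine the best order
for any $d\ge3$.

Our construction uses an effect that the simplified model omits. The Rayleigh
quotient can be exceptionally close to an interior eigenvalue because the
contributions from its two sides nearly cancel. By pulling paths back along
inverse branches, we make this happen for each interior eigenvalue infinitely
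often. The orbit then follows an invariant plane for longer and longer times
without entering it. The scheme is analogous to Khintchine's construction of
singular vectors by successive approximation with rational
subspaces~\cite{kh}. Closeness of the Rayleigh quotient to an eigenvalue also
drives Gu's analysis of the three-dimensional Barzilai--Borwein
method~\cite{gu3}, which excludes equally spaced spectra by hypothesis.

Section~\ref{sec:csd} sets up the method and the one-cycle estimates.
Section~\ref{sec:orders} contains the two theorems and the construction.
Section~\ref{sec:conclusions} discusses their scope.

\section{Cyclic Steepest Descent}
\label{sec:csd}

Let $f(x)=\frac12(x-x_*)^\trans A(x-x_*)$ with $A=A^\trans\succ0$, and put
$g_k=A(x_k-x_*)$. Fix $m\ge2$ and write $\nu=2m-1$. CSD is the iteration
\[
  x_{k+1}=x_k-\frac{g_k}{\mu_\ell}\quad(m\ell\le k<m\ell+m),
  \qquad
  \mu_\ell=\frac{g_{m\ell}^\trans Ag_{m\ell}}{g_{m\ell}^\trans g_{m\ell}}.
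\]
The norms $G_\ell=\norm{g_{m\ell}}$ tend to zero from every initial
point~\cite{fmmr}. The \emph{$R$-order per cycle} of a nonterminating orbit is
\[
  \omega=\liminf_{\ell\to\infty}\,(-\log G_\ell)^{1/\ell}\ge1;
\]
see~\cite[Chapter~9]{or}. Since $\norm{g_{k+1}}/\norm{g_k}$ is bounded, the
full error sequence has $R$-order $\omega^{1/m}$. Convergence is doubly
exponential precisely when $\omega>1$.

Let $\lambda_1<\dots<\lambda_d$ be the distinct eigenvalues of $A$, where
$d\ge3$, and let $P_i$ be the spectral projections. The weights
$w^\ell_i=\norm{P_ig_{m\ell}}^2/G_\ell^2$ satisfy $\mu_\ell=\mu(w^\ell)$ and
$w^{\ell+1}=Tw^\ell$, where
\[
  \mu(w)=\sum_k\lambda_kw_k,\qquad
  (Tw)_i=\frac{w_i(\lambda_i-\mu(w))^{2m}}{\sum_kw_k(\lambda_k-\mu(w))^{2m}}.
\]
Let $\Delta$ be the open probability simplex. An orbit has full support if
$w^\ell\in\Delta$ for all $\ell$. In particular, no $\mu_\ell$ is then an
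eigenvalue.

The \emph{depth} of the index $k$ is $z_k(w)=\log(\max_iw_i/w_k)$. We list the
depths in increasing order as $0=h_0\le h_1\le\dots\le h_{d-1}$. An index of
depth zero is a \emph{leader}, and $u(w)=h_1$ is the \emph{lead}. Write
$u_\ell=u(w^\ell)$. Positive constants $c,C$, and those implicit in $O(\cdot)$
and $\asymp$, depend on the spectrum and on $m$. In asymptotic statements
about one orbit they may also depend on that orbit.

\begin{lemma}[One cycle forward]\label{lem:forward}
Along a full-support orbit, $G_{\ell+1}^2/G_\ell^2\asymp e^{-u_\ell}$.
Moreover, there is $C_0$ such that the following hold whenever
$w,Tw\in\Delta$ and $w$ has leader $i$ and lead $u$.
\begin{enumerate}
\item[(a)] $u(Tw)\le\nu u+C$.
\item[(b)] $z_k(w)\le z_k(Tw)+u+C$ for every $k$.
\item[(c)] Put $\zeta=-u-\log|\mu(w)-\lambda_i|$. Then $\zeta\ge-C$. If
$u\ge C_0$, the depths of $Tw$ are, up to order and errors $O(1)$,
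\[
  0,\quad h_2-h_1,\quad\dots,\quad h_{d-1}-h_1,\quad \nu h_1+2m\zeta.
\]
If $i\in\{1,d\}$ or $h_2-h_1\ge C_0$, then $\zeta=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:forward}]
Write $\mu=\mu(w)$. We have $w_k\asymp e^{-z_k}$ and
\begin{equation}\label{eq:mu}
  \mu-\lambda_i=\sum_{k\ne i}w_k(\lambda_k-\lambda_i)=O(e^{-u}).
\end{equation}
One of the two eigenvalues of largest weight is at distance at least $c$ from
$\mu$. Hence
\begin{equation}\label{eq:moment}
  \sum_kw_k|\lambda_k-\mu|^p\asymp e^{-u}\qquad(p=1,\ 2m).
\end{equation}
For $p=2m$ and $w=w^\ell$, the sum equals $\mu^{2m}G_{\ell+1}^2/G_\ell^2$.
This proves the first assertion and gives
\begin{equation}\label{eq:depth}
  z_k(Tw)=z_k(w)-u-2m\log|\lambda_k-\mu|+O(1).
\end{equation}
Part (b) and the list in (c) follow. If $i\in\{1,d\}$, the terms
of~\eqref{eq:mu} have one sign, and if $h_2-h_1$ is large, one term dominates.
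In both cases $\zeta=O(1)$.

For (a), the eigenvalues on the two sides of $\mu$ contribute equally
to~\eqref{eq:moment} with $p=1$. Each side therefore has an index with
$w_k|\lambda_k-\mu|\ge ce^{-u}$, and hence
$w_k|\lambda_k-\mu|^{2m}\ge ce^{-2mu}$. Dividing by the normalizing sum, we
find two weights of $Tw$ that are at least $ce^{-\nu u}$.
\end{proof}

Thus $G_{\ell+1}/G_\ell\to0$ if and only if $u_\ell\to\infty$. With
$Y_\ell=\sum_{s<\ell}(1+u_s)$ we have $-2\log G_\ell=Y_\ell+O(\ell)$, so
\begin{equation}\label{eq:order}
  \omega=\liminf_{\ell\to\infty}Y_\ell^{1/\ell}.
\end{equation}
Iterating (a) gives
\begin{equation}\label{eq:growth}
  1+u_{\ell+s}\le C\nu^s(1+u_\ell)\qquad(\ell,s\ge0).
\end{equation}

We shall build orbits backward, using the inverse branches
of~\cite[Lemma~5.1]{gu}. For $w\in\Delta$, the function
\[
  H_w(t)=\sum_kw_k(\lambda_k-t)^{-\nu}
\]
has positive derivative on each gap $(\lambda_s,\lambda_{s+1})$ and runs there
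from $-\infty$ to $+\infty$. Let $t$ be its zero in that gap, and let
$S_sw\in\Delta$ be proportional to $(w_k(\lambda_k-t)^{-2m})_k$. Then
$\mu(S_sw)=t$ and $TS_sw=w$. By the implicit function theorem, $S_s$ is
analytic on $\Delta$. For the same reason, if $v\in\overline\Delta$ and
$\mu(v)\in(\lambda_s,\lambda_{s+1})$, then $S_s$ extends continuously to a
neighborhood of $Tv$ in $\overline\Delta$. The extension maps $Tv$ to $v$ and
changes ratios of weights by bounded factors near $Tv$.

Infinite orbits are obtained by \emph{passing to the limit}, as follows. Take
finite orbits in $\Delta$ whose lengths tend to infinity. Suppose that, for
infinitely many $\ell$, their points at time $\ell$ lie in a compact subset of
$\Delta$ depending on $\ell$. The same then holds for every $\ell$, because
there are only finitely many branches. A diagonal subsequence converges to a
sequence in $\Delta$ with $w^\ell=S_{s_\ell}w^{\ell+1}$, which is the weight
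sequence of a full-support orbit.

\begin{lemma}[One cycle backward]\label{lem:promote}
After $C_0$ is enlarged, the following holds. Let $w\in\Delta$ have leader $i$
and lead at least $C_0$, and let $j\ne i$. Put $v=S_jw$ if $j<i$ and
$v=S_{j-1}w$ if $j>i$. Then $j$ is the leader of $v$, and for $k\ne j$,
\[
  z_k(v)=z_k(w)+\frac{z_j(w)}{\nu}+O(1)\ \ge\ z_k(w)+\frac{z_j(w)}{2\nu}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:promote}]
By symmetry, take $j<i$. On the left half of $(\lambda_j,\lambda_{j+1})$, the
terms of $H_w$ with $k\ne j$ are dominated by the positive $i$th term, so
their sum is $\asymp1$. The zero $t$ therefore lies in that half and satisfies
$(t-\lambda_j)^\nu\asymp w_j$. Before normalization,
$v_j\asymp w_j^{-1/\nu}$ and $v_k\asymp w_k$ for $k\ne j$. The implied
constants do not grow with $C_0$, so the inequality also follows.
\end{proof}

We call this operation \emph{promoting} $j$. It is continuous along any path
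on which the lead is at least $C_0$.

\section{Exact Convergence Orders}
\label{sec:orders}

\subsection{The $Q$-Superlinear Threshold}

For $d\le2m$, let $\theta_d\ge1$ be the positive root of
\[
  \theta+\theta^2+\dots+\theta^{d-1}=\nu.
\]
Then $\theta_d\le\theta_3=(\sqrt{8m-3}-1)/2<\sqrt\nu$.

\begin{theorem}[Threshold for full-support orbits]\label{thm:Q}
A full-support orbit with $G_{\ell+1}/G_\ell\to0$ exists if and only if
$d\le2m$. Every such orbit has $\omega\le\theta_d$. If $d<2m$, there is one
with $-\log G_\ell\asymp\theta_d^{\,\ell}$. If $d=2m$, there is one with
$-\log G_\ell\asymp\ell^2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
\emph{Necessity and the upper bound.}
Suppose that $u_\ell\to\infty$. By Lemma~\ref{lem:forward}(c), we have
$h_2-h_1\ge u_{\ell+1}-C$ at all large times $\ell$, and hence $\zeta=O(1)$.
The sum $\Sigma$ of the depths then obeys
\[
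  \Sigma(w^{\ell+1})=\Sigma(w^\ell)+(2m-d)u_\ell+O(1).
\]
Since $\Sigma\ge0$, this forces $d\le2m$.

For $d\le2m$, put $\theta=\theta_d$ and
$F(w)=\sum_{k=1}^{d-1}\theta^{d-1-k}h_k$. The coefficients are nonincreasing,
so sorting a list in increasing order minimizes this weighted sum. For any $w$
with $u(w)\ge C_0$, Lemma~\ref{lem:forward}(c) therefore gives
\begin{equation}\label{eq:F}
  F(Tw)\le\sum_{k=1}^{d-2}\theta^{d-1-k}(h_{k+1}-h_1)+\nu h_1+2m\zeta+C
  =\theta F(w)+2m\zeta+C.
\end{equation}
On our orbit $u_\ell\le F(w^\ell)=O(\ell\theta^\ell)$, so $\omega\le\theta$
by~\eqref{eq:order}.

\emph{Existence for $d<2m$.}
Let $i_0,i_1,\dots$ run through $\{1,\dots,d\}$ in a fixed cyclic order. Start
from a point $w^L$ with leader $i_L$, and obtain $w^{\ell-1}$ from $w^\ell$ by
promoting $i_{\ell-1}$. Put $p^\ell_k=z_{i_{\ell+k}}(w^\ell)$ for $1\le k<d$.
As long as the leads are at least $C_0$, Lemma~\ref{lem:promote} gives
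\begin{equation}\label{eq:M}
  p^{\ell-1}=Mp^\ell+O(1),\qquad
  (Mp)_k=p_{k-1}+p_{d-1}/\nu,\quad p_0:=0.
\end{equation}
The matrix $M$ is nonnegative, and $M\pi=\pi/\theta$ for the vector
$\pi_k=1+\theta+\dots+\theta^{k-1}$. Choose $p^L=K\theta^L\pi$. Since
$\theta>1$, downward induction gives $|p^\ell-K\theta^\ell\pi|\le C\pi$
componentwise, with $C$ independent of $K$ and $L$. For large fixed $K$, all
promotions down to time zero are thus allowed. Passing to the limit gives an
orbit with $u_\ell=K\theta^\ell+O(1)$.

\emph{Existence for $d=2m$.}
Now $\theta=1$ and $\pi_k=k$, and the bounded terms matter. The matrix $M$ is
primitive and has column sums one. Its spectral radius on the invariant
hyperplane $\sum_kp_k=0$ is therefore less than one. If $p^L$ is a multiple of
$\pi$, then~\eqref{eq:M} gives, uniformly in $L$,
\[
  p^\ell=\sigma_\ell\pi+O(1),\qquad
  \sigma_\ell=\Sigma(w^\ell)\Big/\sum_k\pi_k,
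\]
as long as the promotions are allowed. Write $w=w^\ell$, $i=i_\ell$, and
$j=i_{\ell+1}$. For large $\sigma_\ell$, equation~\eqref{eq:mu} gives
$\mu-\lambda_i=(w_j/w_i)(\lambda_j-\lambda_i)(1+O(e^{-\sigma_\ell}))$. Using
$2m=d$, we obtain
\begin{equation}\label{eq:drift}
  \Sigma(Tw)-\Sigma(w)
  =d\log\frac{w_j|\lambda_j-\mu|^d}{w_i\prod_k|\lambda_k-\mu|}
  =\beta(i,j)+O(e^{-\sigma_\ell}),
\end{equation}
where
\[
  \beta(i,j)=d\log\frac{|\lambda_j-\lambda_i|^{d-1}}
  {\prod_{k\ne i}|\lambda_k-\lambda_i|}.
\]
Since $\sum_{j\ne i}\beta(i,j)=0$, the sum of $\beta$ around a cyclic order
has mean zero over all cyclic orders. It is not constant: $d\ge4$, and the
order $(1,3,2,4,\dots,d)$ gives a larger sum than $(1,2,3,4,\dots,d)$. Choose
an order whose sum is positive. Then
$B_\ell=\sum_{s<\ell}\beta(i_s,i_{s+1})=b\ell+O(1)$ with $b>0$.

Start with $\Sigma(w^L)=K+B_L$. We claim that
$|\Sigma(w^\ell)-K-B_\ell|\le1$ for $0\le\ell\le L$ if $K$ is large. Suppose
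this holds at the times $\ell+1,\dots,L$. The next promotion is allowed and
changes $\Sigma$ by $O(1)$, so $\sigma_s\ge c(K+s)$ for $\ell\le s\le L$. The
errors in~\eqref{eq:drift} then add up to at most
$C\sum_{s\ge0}e^{-c(K+s)}\le1$, which proves the claim. Passing to the limit
gives $u_\ell\asymp\ell$, and hence $-\log G_\ell\asymp\ell^2$.
\end{proof}

\subsection{A Near-Resonant Construction}

By Theorem~\ref{thm:Q}, a full-support orbit with $d>2m$ has a bounded lead
infinitely often. We construct orbits whose lead grows at the greatest rate
allowed by~\eqref{eq:growth}, collapses in one cycle, and then grows again for
a longer time.

A \emph{ray of size} $U\ge1$ is a continuous path in $\Delta$ along which the
lead stays in $[U,\nu^4U]$ and runs from one endpoint of this interval to the
other. Its leader is necessarily constant.

For $1<j<d$, let $H^j_w$ be $H_w$ without its $j$th term, and let $\tau_j(w)$
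be the zero of $H^j_w$ in $(\lambda_{j-1},\lambda_{j+1})$. A path in $\Delta$
\emph{crosses $\lambda_j$ with margin} $\eta>0$ if
$\lambda_{j-1}+\eta\le\tau_j\le\lambda_{j+1}-\eta$ along it,
$\tau_j\ge\lambda_j+\eta$ at one end, and $\tau_j\le\lambda_j-\eta$ at the
other. We call these its upper and lower ends.

\begin{lemma}[Pulling back a crossing]\label{lem:cross}
Let $\Gamma$ cross $\lambda_j$ with margin $\eta$, and let $z_j\ge D$ on
$\Gamma$, where $D$ is sufficiently large in terms of $\eta$. For $w\in\Gamma$
and $v=S_jw$, with constants depending on $\eta$,
\[
  \mu(v)=\max\{\lambda_j,\tau_j(w)\}+O(e^{-D/(2m)}),\qquad
  v_k/v_l\asymp w_k/w_l\quad(k,l\ne j).
\]
At the upper end, $v_j=O(e^{-D})$. The path $S_j\Gamma$ contains a ray with
leader $j$ of every size $U'\in[1,D/(2\nu^5)]$. The same holds for $S_{j-1}$,
with ``$\min$'' and ``lower'' in place of ``$\max$'' and ``upper''.
\end{lemma}

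\begin{proof}[Proof of Lemma~\ref{lem:cross}]
The number $t=\mu(v)>\lambda_j$ satisfies $w_j=(t-\lambda_j)^\nu H^j_w(t)$.
The derivative of $H^j_w$ is at least $c$. Hence $t>\tau_j(w)$ and
\[
  w_j\ge c\,(t-\lambda_j)^\nu\,(t-\tau_j(w)).
\]
This proves the formula for $\mu(v)$. In particular, $t$ stays away from every
$\lambda_k$ with $k\ne j$, which gives the ratios. At the upper end it also
stays away from $\lambda_j$, so $v_j=O(w_j)$.

At the lower end, $(t-\lambda_j)^\nu\le Cw_j$, so
$w_j(t-\lambda_j)^{-2m}\ge ce^{D/\nu}$. The continuous function
$\log(v_j/\max_{k\ne j}v_k)$ thus runs from a negative value to at least
$D/\nu-C\ge\nu^4U'$. A suitable subpath is the required ray. The argument for
$S_{j-1}$ is symmetric.
\end{proof}

We find crossings near the edges of the simplex. Fix indices $a<b$, and let
$E(y)\in\overline\Delta$ be supported on $\{a,b\}$ with $w_b/w_a=e^y$. On this
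edge $(\mu-\lambda_a)/(\lambda_b-\mu)=e^y$. Hence
\begin{equation}\label{eq:edge}
  TE(y)=E(-\nu y),
\end{equation}
and, for $a<k<b$, we have $\mu(E(y))=\lambda_k$ exactly when $y$ equals
\[
  \xi_k=\log\frac{\lambda_k-\lambda_a}{\lambda_b-\lambda_k}.
\]
Call an index $j$ with $a<j<b$ \emph{free} for $(a,b)$ if none of the numbers
$(-\nu)^s\xi_j$, $s\ge1$, equals any $\xi_k$. A free index has $\xi_j\ne0$. An
index maximizing $|\xi_j|$ is free unless that maximum is zero.

\begin{lemma}[From one ray to another]\label{lem:stage}
Let $a<j<b$. Assume that $j$ is free for $(a,b)$, or that $b=a+3$ and
$\xi_j\ne0$. There is a constant $K_0$, and for every $K\ge1$ a constant
$C_K$, with the following property.

Let $\Gamma$ be a ray of size $U\ge C_K$ on which $z_a,z_b\le u+K$. Put
$D_k=\min_\Gamma z_k+U/(3\nu)$, and let $1\le U'\le D_j/(2\nu^5)$. Then there
are a ray $\Gamma'$ of size $U'$ with leader $j$ and an integer $n\ge1$ such
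that
\[
  T^n\Gamma'\subset\Gamma,\qquad |n-\log_\nu U|\le C_K,\qquad
  z_a,z_b\le K_0\ \text{ on }T\Gamma'.
\]
If $j$ is free, then also $z_k\ge D_k$ on $\Gamma'$ for $k\notin\{a,j,b\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
We take $K_0=\nu|\xi_j|+1$. Other constants may depend on $K$, and $o(1)$
refers to $U\to\infty$, uniformly in $\Gamma$.

\emph{Step 1: reaching the edge.}
Let $i$ be any free index for $(a,b)$. Promote $a$ and $b$ alternately,
beginning with one that is not the leader of $\Gamma$. Consider a point of
$\Gamma$ with lead $u$. By Lemma~\ref{lem:promote}, after $s\ge1$ promotions
the coordinate $y=\log(w_b/w_a)$ satisfies
\[
  \bigl|\,|y|-\gamma\nu^{-s}u\,\bigr|\le B,
\]
where $B$ depends on $K$ but not on $s$ or $U$. Here $\gamma=1$ if the leader
of $\Gamma$ is $a$ or $b$, and $\gamma=\nu+1$ otherwise. The sign of $y$
alternates with $s$. Every depth other than $z_a,z_b$ has increased by at
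least $U/(2\nu)$. For large $U$, the promotions can thus continue as long as
$|y|\ge C_0$.

Fix $n_0\ge1$ so that $X=(-\nu)^{n_0}\xi_i$ satisfies
$\nu^{-3}|X|\ge C_0+B+1$. Choose $s=\log_\nu U+O(1)$ so that $y$ has the sign
of $X$ and
\[
  \nu^{-3}|X|<\gamma\nu^{-s}U\le\nu^{-1}|X|.
\]
All $s$ promotions are allowed on the whole ray. As $u$ runs from $U$ to
$\nu^4U$, the final value of $y$ traverses $[X-1,X+1]$.

Since $i$ is free, the points $E((-\nu)^r\xi_i)$, $r\ge1$, have Rayleigh
quotients outside the spectrum. A composition of $n_0-1$ inverse branches is
therefore continuous near $E(X)$, maps $E(X)$ to $E(-\nu\xi_i)$, and changes
depths by $O(1)$. Apply it to a subpath on which $y$ traverses a short
interval centered at $X$. For any sufficiently small fixed $\varepsilon>0$,
this yields a path $\Gamma_1$ within $o(1)$ of the segment
\[
  \{E(y):|y+\nu\xi_i|\le\varepsilon\},
\]
with its ends within $o(1)$ of the two ends of that segment. On $\Gamma_1$,
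\begin{equation}\label{eq:deep}
  z_k\ge\min_\Gamma z_k+U/(2\nu)-O(1)\qquad(k\ne a,b).
\end{equation}
The function $\tau_i$ extends continuously to a neighborhood of $E(-\nu\xi_i)$
in $\overline\Delta$, with $\tau_i(E(y))=\mu(E(-y/\nu))$. Hence $\Gamma_1$
crosses $\lambda_i$ with a margin independent of $U$.

\emph{Step 2: the free case.}
If $j$ is free, take $i=j$ and apply Lemma~\ref{lem:cross} to $\Gamma_1$ with
$D=D_j$. The resulting ray satisfies $T\Gamma'\subset\Gamma_1$. All assertions
follow from~\eqref{eq:deep} and the ratio estimate in that lemma.

\emph{Step 3: the remaining case.}
Now $b=a+3$, $\xi_j\ne0$, and $j$ is not free. The other interior index $i$
satisfies $\xi_i=(-\nu)^N\xi_j$ for some $N\ge1$, so $i$ is free. The numbers
$(-\nu)^r\xi_j$ with $1\le r<N$ differ from $\xi_i$ and $\xi_j$. Hence a
composition $\Psi$ of $N-1$ inverse branches is continuous on a neighborhood
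$W$ of $E(\xi_i)$ in $\overline\Delta$ and maps $E(\xi_i)$ to $E(-\nu\xi_j)$.
Shrink $W$ so that $\Psi$ changes depths by $O(1)$, and so that on $\Psi W$ we
have $z_a,z_b\le K_0$ and $\tau_j$ is continuous and close to $\lambda_j$. Put
$\varphi=\tau_j\circ\Psi-\lambda_j$. On the edge,
\[
  \varphi(E(y))=\mu\bigl(E((-\nu)^{-N}y)\bigr)-\lambda_j,
\]
which is strictly monotone and vanishes at $y=\xi_i$.

Let $V(t)=(1-t)E(\xi_i)+t\mathbf e_i$, where $\mathbf e_i$ is the $i$th
vertex. We claim that $\varphi(V(t))\ne0$ for some arbitrarily small $t>0$.
Consider CSD for the three eigenvalues $\lambda_a,\lambda_i,\lambda_b$ alone.
For small $t>0$, we have $\tau_j(\Psi V(t))=\mu(\Phi V(t))$, where $\Phi$ is a
fixed composition of $N$ inverse branches of this smaller system. The right
side is analytic on $(0,1)$. As $t\to1$, the lead of $V(t)$ tends to infinity,
and so does that of $\Phi V(t)$, by Lemma~\ref{lem:forward}(a). Thus
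$\mu(\Phi V(t))$ approaches the set $\{\lambda_a,\lambda_i,\lambda_b\}$ and is
not identically $\lambda_j$. This proves the claim. Fix $t_0\in(0,1)$ with
$V([0,t_0])$ in the interior of $W$ and $\varphi(V(t_0))\ne0$.

Take the path $\Gamma_1$ of Step 1 for the index $i$, and apply $S_i$ or
$S_{i-1}$. By Lemma~\ref{lem:cross}, the image starts within $o(1)$ of
$E(\xi_i+\varepsilon/\nu)$ or $E(\xi_i-\varepsilon/\nu)$, respectively. Choose
the branch for which $\varphi$ at this edge point has the sign opposite to
$\varphi(V(t_0))$. Along the image, $\mu=\lambda_i+O(\varepsilon)+o(1)$, so
\[
  \log(v_b/v_a)=-\nu\xi_i+2m\xi_i+O(\varepsilon)+o(1)
  =\xi_i+O(\varepsilon)+o(1).
\]
The weights outside $\{a,i,b\}$ are $o(1)$, while $v_i$ runs from $o(1)$ to
$1-o(1)$. Let $\Gamma_2$ be the part up to the first point where $v_i=t_0$.
Choose $\varepsilon$ small and then $U$ large. Then $\Gamma_2$ lies in $W$ and
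ends close to $V(t_0)$, so $\Psi\Gamma_2$ crosses $\lambda_j$ with a margin
independent of $U$. On this path $z_j\ge D_j$, by~\eqref{eq:deep} and the
ratio estimate. One more application of Lemma~\ref{lem:cross} gives $\Gamma'$.
\end{proof}

We call the spectrum an \emph{equally spaced triple} if $d=3$ and
$2\lambda_2=\lambda_1+\lambda_3$.

\begin{proposition}[Prescribed periods of growth]\label{prop:orbit}
Suppose that the spectrum is not an equally spaced triple. There is $N_*\ge1$
such that, for every real sequence with $N_0\ge0$ and $N_r-N_{r-1}\ge N_*$,
there are a full-support orbit and times $0=\ell_0<\ell_1<\cdots$ with
\[
  \ell_r-\ell_{r-1}=N_r+O(1),\qquad
  1+u_\ell\asymp\nu^{\ell-\ell_{r-1}}\quad(\ell_{r-1}<\ell\le\ell_r).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:orbit}]
\emph{Ordering the interior indices.}
Put $(a_1,b_1)=(1,d)$. Given $(a_p,b_p)$, let $j_p\in\{a_p+1,b_p-1\}$ maximize
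$|\xi_k|$ for this pair. Obtain the next pair by replacing the endpoint
adjacent to $j_p$ with $j_p$. Then $j_1,\dots,j_{d-2}$ enumerate
$\{2,\dots,d-1\}$. Each $j_p$ is free for its pair, unless $p=d-2$ and
$\lambda_{j_p}$ is the midpoint of its two neighbors. In that event $d\ge4$ by
hypothesis, and we redefine the last pair to be $(a_{d-3},b_{d-3})$. For this
pair $b=a+3$ and $\xi_{j_{d-2}}\ne0$.

Lemma~\ref{lem:stage} thus applies to every triple $(a_p,j_p,b_p)$, and we
choose its constants to serve for all of them. The lead is at most $K_0$ on
the image under $T$ of any output ray. By Lemma~\ref{lem:forward}(b), the
indices $a_p,j_p,b_p$ have depth at most $u+K_1$ on the output ray itself,
where $K_1=K_0+C$. The next pair consists of two of these three indices. Put
$U_*=\max\{1,C_{K_1}\}$.

\emph{One round.}
Call a ray \emph{$K$-complete} if $z_k\le u+K$ on it for all $k$. We claim
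that there are $K$ and $N_*$ with the following property. If $\Gamma$ is a
$K$-complete ray of size $U$, and $1\le U'\le\nu^{-N_*}U$, then there is a
$K$-complete ray $\Gamma'$ of size $U'$ with
\begin{equation}\label{eq:round}
  T^n\Gamma'\subset\Gamma,\qquad n=\log_\nu U+O(1),\qquad
  u\le K_0\ \text{ on }T\Gamma'.
\end{equation}

For the moment let $K$ be arbitrary and $N_*$ large in terms of $K$. Apply
Lemma~\ref{lem:stage} successively for $p=1,\dots,d-2$, with output size $U_*$
for $p<d-2$ and $U'$ for $p=d-2$. The first application takes
$\log_\nu U+O(1)$ steps and leaves $j_2,\dots,j_{d-2}$ at depth at least
$U/(3\nu)$. Each of these indices keeps that lower bound until its turn, since
only the last application can involve an index that is not free. All requested
sizes are at most $U/(6\nu^6)$ and are therefore allowed. The later
applications have input size $U_*$ and constant $K_1$, so their number of
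steps is bounded independently of $U$ and $K$. This proves~\eqref{eq:round}.

It remains to check completeness. If $d=3$, then $\Gamma'$ is $K_1$-complete.
If $d\ge4$, every index $k$ other than the leader of $\Gamma'$ has depth at
most $\nu^4U_*+K_1$ on some intermediate ray. A point $v\in\Gamma'$ reaches
that ray in a bounded number of cycles. Apart from $u(v)$, the leads on the
way are bounded, by $u(Tv)\le K_0$ and~\eqref{eq:growth}. Repeated use of
Lemma~\ref{lem:forward}(b) gives $z_k(v)\le u(v)+K_2$, with $K_2$ independent
of $K$, $U$, and $U'$. Taking $K=\max\{K_1,K_2\}$ proves the claim.

\emph{The orbit.}
For each $R$, start from the $K$-complete ray $w\propto(e^u,1,\dots,1)$ of
size $\nu^{N_R}$, and perform rounds with output sizes
$\nu^{N_{R-1}},\dots,\nu^{N_0}$. Any point of the last ray generates a finite
orbit with times $0=\ell_0<\dots<\ell_R$ such that
\[
  \ell_r-\ell_{r-1}=N_r+O(1),\qquad u_{\ell_{r-1}+1}\le K_0,\qquad
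  \nu^{N_r}\le u_{\ell_r}\le\nu^{N_r+4}.
\]
At time $\ell_r$, all depths are at most $\nu^{N_r+4}+K$. Each $\ell_r$ has
finitely many possible values, so we may fix these times along a diagonal
subsequence and pass to the limit $R\to\infty$. For $\ell_{r-1}<\ell\le\ell_r$,
apply~\eqref{eq:growth} from $\ell_{r-1}+1$ to $\ell$ and from $\ell$ to
$\ell_r$. This gives the upper and lower bounds for $1+u_\ell$.
\end{proof}

\subsection{The Interval of Attainable Orders}

\begin{theorem}[Orders of full-support orbits]\label{thm:orders}
Let $d\ge3$ and $m\ge2$, and define
\[
  \omega_*=
  \begin{cases}
    (\sqrt{8m-3}-1)/2&\text{if the spectrum is an equally spaced triple},\\
    \sqrt{2m-1}&\text{otherwise}.
  \end{cases}
\]
A number $\omega>1$ is the $R$-order per cycle of a full-support orbit if and
only if $\omega\le\omega_*$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
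\emph{The bound $\sqrt\nu$.}
If $u_\ell\to\infty$, Theorem~\ref{thm:Q} gives $\omega<\sqrt\nu$. Otherwise
$u_\ell$ is bounded along a subsequence. For these $\ell$,
apply~\eqref{eq:growth} from time $0$ and again from time $\ell$. This gives
$Y_{2\ell}=O(\nu^\ell)$, so $\omega\le\sqrt\nu$ by~\eqref{eq:order}.

\emph{Attainment when the spectrum is not an equally spaced triple.}
An orbit from Proposition~\ref{prop:orbit} satisfies
\[
  \log_\nu Y_\ell=\max\{N_r,\ \ell-\ell_r\}+O(1)
  \qquad(\ell_r\le\ell\le\ell_{r+1},\ r\ge1).
\]
The quotient of this maximum by $\ell$ decreases until $\ell=\ell_r+N_r$ and
increases afterward. Hence
\[
  \log_\nu\omega=\liminf_{r\to\infty}\frac{N_r}{\ell_r+N_r},
  \qquad \ell_r=N_1+\dots+N_r+O(r).
\]
For $N_r=N\rho^r$ with $\rho>1$ and $N$ large, the limit is
$(\rho-1)/(2\rho-1)$, which takes every value in $(0,1/2)$. For
$N_r=N\,(r+1)!$, the limit is $1/2$.

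\emph{The bound for an equally spaced triple.}
Put $\theta=\theta_3$, so that $F=\theta h_1+h_2$. Let
$\delta=\lambda_2-\lambda_1$ and $y=\log(w_3/w_1)$. Then
\[
  \mu-\lambda_1=\delta(w_2+2w_3),\qquad
  \mu-\lambda_2=\delta(w_3-w_1),\qquad
  \lambda_3-\mu=\delta(w_2+2w_1).
\]
Full support implies $y_\ell\ne0$ for all $\ell$. With
$\chi=\max\{0,-\log|y|\}$, we have
$|\mu-\lambda_2|\asymp e^{-\chi}\max\{w_1,w_3\}$. If $u\ge C_0$, it follows
that $\zeta\le\chi+C$, and~\eqref{eq:F} applies. If $u<C_0$, two weights are
bounded below, and~\eqref{eq:depth} shows that no depth increases by more than
$2m\chi+C$. In both cases,
\begin{equation}\label{eq:Ftriple}
  F(w^{\ell+1})\le\theta F(w^\ell)+C(1+\chi_\ell).
\end{equation}

We next show that a large $\chi_\ell$ causes a long period of linear
convergence. One cycle subtracts $2m\log\frac{w_2+2w_3}{w_2+2w_1}$ from $y$,
and the logarithm lies between $0$ and $y$. Thus $|y_{\ell+1}|\le\nu|y_\ell|$.
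Since $w_2+2w_3\ge e^{-|y|}$, cycle $\ell$ multiplies $\norm{P_1g}$ by at
least $ce^{-m|y_\ell|}$. Put $t=\lfloor\chi_\ell/\log\nu\rfloor$. Then
$|y_s|\le1$ for $\ell\le s<\ell+t$, and so
\[
  -\log G_{\ell+t}\le C+C\sum_{s<\ell+t}(1+|y_s|)\le C(\nu^\ell+t).
\]
If $\omega>1$, the left side exceeds $\rho^{\ell+t}$ for some $\rho>1$ and all
large $\ell$. Hence $t=O(\ell)$ and $\chi_\ell=O(\ell)$.
Now~\eqref{eq:Ftriple} gives $F(w^\ell)=O(\theta^\ell)$, so $\omega\le\theta$.

\emph{Attainment for an equally spaced triple.}
Theorem~\ref{thm:Q} supplies the order $\theta$. Fix $1<\omega<\theta$. By
Lemma~\ref{lem:promote}, promoting the index of depth $h_2$, or the index of
depth $h_1$, replaces $(h_1,h_2)$ by
\[
  (h_2/\nu,\ h_1+h_2/\nu)+O(1)\qquad\text{or}\qquad
  (h_1/\nu,\ h_2+h_1/\nu)+O(1),
\]
respectively. A \emph{short block} is one promotion of the first kind. Since
$\theta(\theta+1)=\nu$, it replaces $F$ by $F/\theta+O(1)$, and it ends with
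$h_1\asymp F$. A \emph{long block} consists of $n$ promotions of the second
kind followed by a short block. If $h_1$ is initially large in terms of $n$,
these $n$ promotions keep $h_2$ between its initial value and twice that
value. A long block therefore multiplies $F$ by a factor in $[c,2]$, with $c$
independent of $n$. Fix $n$ with $c\,\omega^{n+1}\ge1$.

Start at time $L$ with $h_1=h_2$ and $F=K\omega^L$, and work backward,
stopping at time zero. When a block is to begin at time $\ell$, use a short
one if $F>K\omega^\ell$ and a long one otherwise. For large fixed $K$,
induction shows that all promotions are allowed and that $F/(K\omega^\ell)$
stays in $[1/(2\theta),2\omega^{n+1}]$ at the ends of blocks. Thus
$h_1\asymp h_2\asymp\omega^\ell$ at all times, uniformly in $L$. Passing to
the limit gives a full-support orbit of order $\omega$.
\end{proof}

Dropping the support condition adds only the two-dimensional orders.

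\begin{corollary}[Orders of all orbits]\label{cor:all}
For every Hessian with $d\ge3$ and every $m\ge2$, the set of $R$-orders per
cycle of nonterminating CSD orbits is
\[
  [1,\omega_*]\cup\{2m-1\}.
\]
An orbit of order greater than $\sqrt{2m-1}$ has only two nonzero spectral
components after finitely many updates.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The support of $w^\ell$ can only shrink, so it is eventually constant. On a
nonterminating orbit it has at least two elements. Discarding finitely many
cycles does not change the order. If at least three indices remain,
Theorem~\ref{thm:orders} for the corresponding eigenvalues gives
$\omega\le\omega_*$. If two remain, \eqref{eq:edge} gives
$u_{\ell+1}=\nu u_\ell$. The proof of~\eqref{eq:order} also applies to two
eigenvalues, so the order is $1$ when their weights are equal and $\nu$
otherwise. Both cases occur, and Theorem~\ref{thm:orders} supplies the
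interval $(1,\omega_*]$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The comparison between $d$ and $2m$ decides whether a full-support orbit can
be $Q$-superlinear at cycle boundaries, but it places no restriction on the
attainable $R$-orders. Near-cancellation in the Rayleigh quotient lets an
orbit in any dimension behave two-dimensionally for long periods. The lead
must be rebuilt after each period, which lowers the best order from $2m-1$ to
its square root. For an equally spaced triple, the only available cancellation
sends the orbit close to the balanced zigzag, and the best order is smaller.

These are statements about individual orbits in exact arithmetic. The fast
initial points come from a limiting argument, and we give no practical way to
select them. Our results do not decide whether convergence is only linear for
almost every initial point when $d>2m$. They show that such a theorem would
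have to exclude some points whose orbits keep full support forever, for every
Hessian in that range.

\end{document}
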